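# The Complexity of Planning with Safe State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical reinforcement learning, a subroutine may safely ignore its call stack if the stack never changes its best action. This can shrink the value tables exponentially. We ask whether it also makes the hierarchically optimal policy easy to find. The answer depends on the number of exits per subroutine. For a program of size $N$ with $k$ exits and effective horizon $L$, we find the optimal policy exactly in $N^{O(1)}L^{O(k)}$ arithmetic operations, however many stacks there are and however small the action gaps. In the bit model, accuracy $\varepsilon$ costs only a further factor polynomial in $\log(1/\varepsilon)$. Without safety, that accuracy is NP-hard to reach with two exits. The exponent cannot be reduced to $o(k)$ under the randomized Exponential Time Hypothesis. With unrestricted $k$, even approximate planning under a safe abstraction is NP-hard under randomized reductions. The hard programs make calls from inside a loop. When no loop contains a call, we give a polynomial algorithm for any number of exits.

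## Introduction

A skill is reusable when the right way to perform it does not depend on why it is being performed. A taxi driver may merge onto a highway on the way to a passenger, to a gas station, or home. The rest of the day is worth a different amount in each case, yet the best way to merge may be the same.

Andre and Russell (2002) built their theory of state abstraction for ALisp programs on this observation. They split each Q-value into the reward for the current action, the reward for completing the current subroutine, and an external value earned afterwards. Their *E-equivalence* condition lets a subroutine ignore a feature that changes the external value, provided that it does not change the best action. An especially useful feature to ignore is the call stack. A program of size $N$ can have exponentially many stacks, whereas tables that ignore the stack have $O(N)$ entries.

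It does not follow that these small tables can be filled in quickly. Safety is a statement about *optimal* values, which the planner does not yet have. Under any other policy, different callers may want different behavior from the same subroutine. So suppose that a programmer correctly asserts that the stack can be ignored. *Can the hierarchically optimal policy now be found in time polynomial in the size of the program?*

Our first contribution is an algorithm that does so whenever the number of exits per subroutine is bounded and the horizon is polynomial. It uses safety in just one way: an action that is suboptimal in one context can be deleted from all contexts. The difficulty is to find such an action among exponentially many contexts, with gaps that may be arbitrarily small. We show that a coarse approximation of each subroutine always suffices to find one. The algorithm also tolerates abstractions that are only approximately safe.

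Our second contribution is a lower bound that matches the algorithm's exponent up to a constant factor. We construct programs in which every subroutine has one clearly best action, the same in every context, and yet these actions spell out the solution of a hard satisfiability problem.

Earlier work leaves the question open. Abstractions that preserve only optimal actions are known to mislead standard planning and learning algorithms (Jong & Stone 2005; Li, Walsh, & Littman 2006), but those examples concern particular algorithms. Marthi, Russell, and Andre (2006) represent external values compactly by passing exit values down the stack at run time. Junges and Spaan (2022) assume that a fixed local objective, known in advance, yields globally optimal behavior. We are given no such objective.

The closest algorithms cache several policies for each subproblem (Parr 1998; Hauskrecht *et al.* 1998; Wen *et al.* 2020; Watanabe *et al.* 2024). They need no safety assumption. However, their caches grow as the error shrinks, polynomially in $1/\varepsilon$ for a grid of exit values, and exact answers can require exponentially many policies. We also use caches, with a size bound independent of $\varepsilon$. Action elimination is due to MacQueen (1967), and measuring progress by eliminated actions follows Ye (2011).

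We begin with the model. We then present the algorithm, the case of programs without calls in loops, and the lower bounds. Complete proofs are in the appendix.

## Background

We use tabular partial programs with a known model. These are the recursive MDPs of Etessami and Yannakakis (2015), with an acyclic call graph and a discount factor $0<\beta<1$.

A subroutine $h$ has a finite set $S_h$ of local states, an entry $\mathrm{in}_h\in S_h$, and a separate set $E_h$ of at most $k$ exits, where $k\ge1$. A local state records the program point and the variables on which the subroutine's own dynamics depend. Arguments and multiple entries are handled by making copies. Each state $s$ has its own nonempty set of actions, of two kinds:

- A *primitive* action $a$ takes one time step, earns $r(a)\in[-1,1]$, and moves to $s'\in S_h\cup E_h$ with probability $\Pr(s'\mid a)$.
- A *call* $b$ has a callee $h_b$ and a return map $\rho_b:E_{h_b}\to S_h\cup E_h$. As in ALisp, calling and returning take no time.

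A *context* $c$ of $h$ is a sequence of nested calls leading from the root to $h$. Every subroutine has at least one. The *joint states* are the pairs $(c,s)$ with $s\in S_h$. For an exit $e$, we identify $(cb,e)$ with $(c,\rho_b(e))$. Exits of the root are terminal, and all value functions vanish there.

Let $N$ be the length of the program's description, and let $d$ be the largest number of subroutines on a call path. Put
$$H=\frac1{1-\beta},\qquad L=\max\{2,\lceil dH\rceil\}.$$
At most $d$ decisions are made per time step, so $L$ bounds the discounted number of decisions.

For a function $U$ on joint states, write $U_c=(U(c,e))_{e\in E_h}$ for its exit values in context $c$. The backup of an action $a$ at $(c,s)$ is
$$TU(c,a)=\begin{cases}r(a)+\beta\sum_{s'}\Pr(s'\mid a)\,U(c,s')&\text{if $a$ is primitive,}\\ U(ca,\mathrm{in}_{h_a})&\text{if $a$ is a call.}\end{cases}$$
The *residual* of $a$ is $TU(c,a)-U(c,s)$. Telescoping along a trajectory gives a fact that we use repeatedly:
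$$\text{if every action used by }\pi\text{ has residual in }[-M,M],\text{ then }|V^\pi-U|\le LM.\tag{1}$$

The hierarchically optimal value function satisfies $V^*(c,s)=\max_aTV^*(c,a)$. The *gap* of $a$ is $V^*(c,s)-TV^*(c,a)$. A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$ at every joint state.

### Ignoring the stack

**Definition 1 (Stack safety)** *A policy is local if it is deterministic and its action at $(c,s)$ depends only on $s$. A program is stack-safe if some local policy is optimal at every joint state.*

Consider the abstraction that replaces each context of $h$ by one representative context $c_h$. Under a local policy, the rewards and transitions within a subroutine do not depend on $c$. Neither, therefore, do Andre and Russell's action and completion values $Q_r$ and $Q_c$. Stack safety is the remaining condition of their SSR-equivalence: the retained variables determine the optimal action.

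If the optimal action is also unique at every joint state, the abstraction is E-equivalent. Indeed, replacing the external value $Q_e^*$ at $c$ by its value at $c_h$ turns the sum of the three components into the optimal Q-value at $(c_h,s)$, which has the same maximizer. Our algorithms need only Definition 1. Our main lower bound holds with unique optimal actions.

## Planning by Elimination

The algorithm maintains a *menu* $B$, which gives a nonempty set of permitted actions at each local state. Let $V_B$ be the optimal value using only these actions, and define $\mathrm{gap}_B$ accordingly. Menus restrict actions only. All joint states of the original program are kept, even those that become unreachable.

### Models and kernels

Following Precup and Sutton (1998), we summarize a behavior of $h$ by its expected discounted reward and its discounted exit probabilities. Formally, a *model* is a vector $m=(r,P)\in\mathbb R\times\mathbb R^{E_h}$ with
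$$P\ge0,\qquad \sum_eP(e)\le\beta,\qquad |r|\le L\Big(1-\sum_eP(e)\Big).$$
Its value for exit values $v$ is $m[v]=r+P\cdot v$. The last condition says that $|m[v]|\le L$ whenever $\|v\|_\infty\le L$.

Suppose that each callee of $h$ has a finite set of models. The *local process* of $h$ has states $S_h$ and the primitive actions in $B$. For each call $b\in B$ and each model $(r,P)$ of $h_b$, it also has an action that earns $r$ and sends discounted weight $P(e)$ to $\rho_b(e)$. A deterministic stationary policy $\sigma$ of this process yields a model $m_s^\sigma$ from each state $s$.

Every action has total weight at most $\beta$, so adding an absorbing state makes the local process an ordinary discounted MDP. Policy iteration solves such an MDP in a number of operations polynomial in its numbers of states and actions and in $H$ (Ye 2011). By scaling rewards and choosing exit values, we can thus maximize any linear function over
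$$X_h=\{m^\sigma_{\mathrm{in}_h}:\sigma\text{ a policy of the local process}\}.$$

We keep only a small part of $X_h$, using a notion of Agarwal, Har-Peled, and Varadarajan (2004).

**Definition 2 (Kernel)** *The width of a finite set $X\subset\mathbb R^n$ in direction $u$ is $w(u)=\max_{x,x'\in X}u\cdot(x-x')$. A subset $C\subseteq X$ is a $\kappa$-kernel if $\max_{x\in C}u\cdot x\ge\max_{x\in X}u\cdot x-\kappa w(u)$ for all $u$.*

**Lemma 1** *For $0<\kappa\le1/2$, a $\kappa$-kernel of size $\kappa^{-O(n)}$ can be found with $\kappa^{-O(n)}$ arithmetic operations and linear optimizations over $X$.*

The error of a kernel is relative to the width. When the remaining actions differ very little in value, a coarse kernel has a very small absolute error. This is why we never need finer kernels.

### The algorithm

Let $\varepsilon$ be zero or a power of $1/2$, and set $\kappa=1/(2000L^3)$. If $\varepsilon>0$, let $\delta$ be the largest power of $1/2$ for which
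$$\theta:=(1+5kL^2)\,\delta\le\frac{\varepsilon}{400L^3}.$$
To *round* a model, round each coordinate toward zero to a multiple of $\delta$. The result is a model, and its value changes by at most $\theta$ when $\|v\|_\infty\le5L^2$. If $\varepsilon=0$, set $\delta=\theta=0$ and do not round.

Start with the full menu and repeat the following four steps.

**Step 1: Evaluate any local policy $\pi$ in $B$.** Process callees before callers. For $s\in S_h$, let $m_s$ be the rounded model of $\pi$ from $s$, where each callee is represented by the single model already stored for its entry. Define $W(c,s)=m_s[W_c]$ recursively down the stack. Then $|W|\le L$. Let $R(c,a)$ denote the residuals of $W$, and let $M=\max_{c,\,a\in B}|R(c,a)|$.

**Step 2: Find a large residual.**

**Lemma 2** *The actions of $\pi$ have residuals in $[-2\theta,2\theta]$. In $N^{O(1)}L^{O(k)}$ operations one can find a context $c_0$ and an action $a_0\in B$ with $\hat M:=|R(c_0,a_0)|\ge M/2$.*

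If $\hat M\le\varepsilon/(4L)$, output $\pi$ and stop. Otherwise put $\gamma=\hat M/(12L)$.

**Step 3: Build caches.** Again process callees first. Form the local process of $h$ from the caches of its callees. Its own cache $C_h$ consists of the rounded elements of a $\kappa$-kernel of $X_h$. Define $\hat V(c,\cdot)$ as the optimal value of this local process with exit values $\hat V_c$. Evaluating $\hat V$ at a joint state takes at most $d$ local solutions.

**Lemma 3** *At every joint state, $|\hat V-V_B|\le\gamma/4$.*

**Step 4: Walk to a suboptimal action.** To *test* an action $a$ at $(c,s)$, compute $\hat V(c,s)-T\hat V(c,a)$. If this exceeds $\gamma$, delete $a$ from $B$ and end the round.

First test $a_0$ in context $c_0$. Among its joint state and its successors, go to one that maximizes $|\hat V-W|$. From there, repeatedly test the action of $\pi$ and move to a successor of that action that maximizes $|\hat V-W|$.

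**Lemma 4** *The walk ends within $O(L\log L)$ tests. The deleted action has $\mathrm{gap}_B>\varepsilon/(100L^2)$ in the context where it was tested.*

None of these lemmas assumes safety. Safety is needed only to justify deleting the action from all other contexts.

**Theorem 1 (Planning with few exits)** *The algorithm outputs a local policy. If some local policy is $\varepsilon/(100L^2)$-optimal, the output is $\varepsilon$-optimal. In particular, for $\varepsilon=0$ it solves every stack-safe program exactly. It uses $N^{O(1)}L^{O(k)}$ arithmetic operations when $\varepsilon=0$, and $(N+\log(1/\varepsilon))^{O(1)}L^{O(k)}$ bit operations when $\varepsilon>0$.*

We count arithmetic operations in the exact case because nested calls can produce numbers such as $\beta^{2^{d-1}}$. The rounded version also returns an exactly optimal policy whenever all positive gaps exceed $\varepsilon$.

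### Programs with no call in a loop

Draw an edge $s\to s'$ within a subroutine if a primitive action at $s$ can lead to $s'$, or a call at $s$ can return to $s'$. We say that *no call is in a loop* if no edge of the second kind lies on a cycle. Loops of primitive actions, such as those of a navigation routine, are allowed.

Such a program can still have exponentially many contexts. However, they are ordered in time, and we can find the last place where the current value function has a nonzero residual. The exit values there are exact, so no caches are needed.

**Theorem 2** *A stack-safe program with no call in a loop can be solved exactly in $(NL)^{O(1)}$ arithmetic operations, for any number of exits.*

## The Limits of Safe Abstraction

A hard problem is easy to encode in nested calls: let each level choose one block of an assignment. This is essentially the hardness of open-loop control (Papadimitriou & Tsitsiklis 1987; Condon 1993). Making the program safe is harder. Each level must prefer its block of the true solution *even after the levels above it have chosen wrongly*. The reduction cannot reward that block directly, because it does not know the solution.

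We let the external value supply this reward. The agent submits assignments repeatedly. It is paid when its submission passes a random test and also agrees with a random fingerprint of its previous submission. An agent that will submit the solution next time then wants every block to be correct now, even if the current submission is already spoiled.

**Tests.** Take a 3-CNF formula with at most one satisfying assignment. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the equation $\ell_1+\ell_2+\ell_3=1+y+2y'$, with two fresh Boolean variables. This gives a system $Gx=g$ over $x\in\{0,1\}^n$ with the same number of solutions. Every entry of $Gx-g$ lies in $[-4,2]$.

Split $x$ into $q\le n$ blocks $x_1,\dots,x_q$ of at most $\lceil n/q\rceil$ bits, so that $Gx=\sum_jG_jx_j$. Choose a prime $p\in[32q,64q]$, and let $J=3p(n+3)$ and $\nu=2/p$. As in Freivalds's (1977) fingerprinting, draw independent uniform vectors $u_1,\dots,u_J$ over $\mathbb F_p$, and put
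$$\phi_{\tau j}(x_j)=u_\tau\cdot G_jx_j\in\mathbb F_p.$$
An assignment *passes test $\tau$* if $\sum_j\phi_{\tau j}(x_j)=u_\tau\cdot g$. Call the tests *good* if every non-solution passes at most a fraction $\nu$ of them. A *claim* is a triple $\alpha=(\tau,j,z)$, and $x$ *agrees* with it if $\phi_{\tau j}(x_j)=z$.

**The program.** Let $\beta=1/2$.

- The subroutine `draw` has one primitive action, with reward 0. It exits with a uniformly random pair $(\tau,j)$.
- For each claim $\alpha$ and each $i\le q$, the subroutine $f_{\alpha,i}$ has one state, with one call for each value of $x_i$. The callee is $f_{\alpha,i+1}$, or `draw` if $i=q$.
- An exit of $f_{\alpha,i}$ records the drawn pair $(\tau,j)$ and the sum $\sum_{i'\ge i}\phi_{\tau i'}(x_{i'})$. It also records $\phi_{\tau j}(x_j)$ if $j\ge i$ (and 0 otherwise), and one bit saying whether any of $x_i,\dots,x_q$ contradicts $\alpha$. The return maps update these data.
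- The root has states $\mathrm{start}_\alpha$ and $\mathrm{pay}_{\alpha,o}$ for $o\in\{0,1\}$, and begins at any start state. At $\mathrm{pay}_{\alpha,o}$, its only action earns $o$ and moves to $\mathrm{start}_\alpha$.
- At $\mathrm{start}_\alpha$, the only action calls $f_{\alpha,1}$. It returns to $\mathrm{pay}_{\alpha',o}$, where $\alpha'=(\tau,j,\phi_{\tau j}(x_j))$, and $o=1$ exactly when $x$ passes test $\tau$ and agrees with $\alpha$.

The parameters of this program are
$$k=2Jqp^2=\Theta(nq^4),\qquad L=2q+4,\qquad N\le2^{n/q}n^{O(1)}.\tag{2}$$

**Lemma 5** *The tests are good with probability at least $0.95$. Suppose they are good and the system has a unique solution $x^*$. Then $x_i^*$ is the unique optimal choice in every context of every $f_{\alpha,i}$, and every other choice has gap at least $1/(12q)$. Any local policy within $1/10$ of optimal at the initial state submits $x^*$ for some claim.*

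The randomized Exponential Time Hypothesis (ETH) says that, for some $\zeta>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{\zeta n})$.

**Theorem 3 (Planning with many exits)** *Consider stack-safe programs with $\beta=1/2$, a unique optimal action at every joint state, and all positive gaps at least $1/(6L)$. Suppose a randomized algorithm finds, with probability $2/3$, a local policy within $1/10$ of optimal at the initial state.*

1. *It cannot run in time $(NL)^{O(1)}$ unless $\mathrm{NP}=\mathrm{RP}$.*
2. *It cannot run in time $N^{O(1)}L^{o(k)}$ unless the randomized ETH fails.*

These programs are easy to simulate. The theorem therefore also limits every algorithm that learns a local policy from experience, ALispQ included.

Finally, Theorems 1 and 2 depend on safety away from the optimal trajectory, and the programmer's assertion cannot be checked cheaply.

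**Theorem 4** *Consider programs with two exits per subroutine, $\beta=1/2$, and no loops.*

1. *Finding a local policy within $\varepsilon$ of optimal at the initial state, with $\varepsilon$ given in binary, is NP-hard. This holds even if some local policy is known to be optimal at that state.*
2. *Deciding stack safety is coNP-hard.*

## Discussion and Future Work

A safe abstraction of the stack always makes the optimal policy small. Whether it makes that policy easy to find depends on the interfaces between subroutines. With a bounded number of exits, safety turns an NP-hard planning problem into a tractable one. With many exits and a loop, the callers may agree on the best action only because the future behavior already solves a hard problem. Three questions remain.

- *The base of the exponential.* Theorem 3 shows that the exponent must be linear in $k$. It does not exclude time $2^{O(k)}(NL)^{O(1)}$.
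- *Long horizons.* For fixed $k$, Theorem 1 is polynomial in $1/(1-\beta)$. We do not know whether a polynomial in its logarithm is possible, or what happens without discounting.
- *Practical learning.* Our algorithm uses a model and has large constants, and we have not tested it experimentally. Its deletion rule could also be used by a learner that can certify a mistake in one context.

## Appendix: Proofs

### Proof of Lemma 1

We build a net for the seminorm $w$, which can be evaluated with two optimizations. Nets for general norms can be built in single-exponential time (see Dadush 2013). We give a direct argument so that the operation count is visibly independent of the numbers involved.

Choose $u_1,\dots,u_r$ and $z_1,\dots,z_r\in X-X$ as follows. Given $z_1,\dots,z_{i-1}$, compute a basis of their orthogonal complement. If $w$ vanishes on this basis, stop. Otherwise scale a basis vector to get $w(u_i)=1$, and take $z_i$ with $u_i\cdot z_i=1$.

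The matrix $(u_i\cdot z_j)$ is triangular, with unit diagonal and entries in $[-1,1]$. Every direction is therefore the sum of a vector $u=\sum_it_iu_i$ and a vector of width zero. We may ignore the latter and assume $r\ge1$. From $|u\cdot z_j|\le w(u)$ we get $|t_j|\le w(u)+\sum_{i<j}|t_i|$, so
$$2^{-r}\|t\|_\infty\le w(u)\le r\|t\|_\infty.$$
Let $D_j$ be the unit ball of the norm $\max\{w(u),2^{-j}r\|t\|_\infty\}$. Then $D_0$ is a cube, $D_{2r}$ is the unit ball of $w$, and $D_j\subseteq D_{j+1}\subseteq2D_j$.

We construct sets $Z_j$ with $|Z_j|\le11^r$ and $D_j\subseteq Z_j+\frac12D_j$. For the cube, $2^r$ points suffice. Applying the inclusion three times gives
$$D_{j+1}\subseteq(2Z_j+Z_j+\tfrac12Z_j)+\tfrac14D_{j+1}.$$
Keep the centers lying in $\frac54D_{j+1}$. Among them, greedily choose a maximal subset $Z_{j+1}$ with pairwise distances above $1/4$ in the new norm. This set covers $D_{j+1}$ with radius $1/2$. The balls of radius $1/8$ about its points are disjoint and lie in $\frac{11}8D_{j+1}$, so $|Z_{j+1}|\le11^r$.

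Applying the inclusion for $Z_{2r}$ a total of $\lceil\log_2(1/\kappa)\rceil$ times gives a $\kappa$-net of $D_{2r}$ of size $\kappa^{-O(n)}$. Let $C$ contain a maximizer for each net direction. If $w(u)=1$, choose a net direction $u'$ with $w(u-u')\le\kappa$, and let $x'\in C$ be its maximizer. For all $x\in X$,
$$u\cdot(x-x')\le(u-u')\cdot(x-x')\le\kappa.\qquad\square$$

### Proof of Lemma 2

Fix $c$. Let $W'$ be the exact value of $\pi$ in the local process of Step 1 with exit values $W_c$. It differs from $W(c,\cdot)$ by at most $\theta$. The local backup of $W(c,\cdot)$ under $\pi(s)$ equals $TW(c,\pi(s))$. For a call $b$, this holds because $m_{\mathrm{in}_{h_b}}[W_{cb}]=W(cb,\mathrm{in}_{h_b})$. Since $W'$ equals its own local backup, $|R(c,\pi(s))|\le2\theta$.

Write $y_c=(1,W_c)$. For each call $b$, there is a linear map $\Phi_b$, independent of $c$, with $y_{cb}=\Phi_by_c$. Likewise, each $R(c,a)$ is a fixed linear function of $y_c$.

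Process callers before callees, keeping a list of contexts for each subroutine. The root keeps the empty context. The candidates for $h$ are all $cb$, where $b$ is any call to $h$ in the original program and $c$ was kept by the caller. Compute a $1/(4d)$-kernel of the candidates' vectors $\pm y_{cb}$, and keep the corresponding contexts. Each list has size $L^{O(k)}$.

For a symmetric set, $w(u)=2\max|u\cdot y|$. Each pruning therefore preserves $\max|u\cdot y|$ up to a factor $1-1/(2d)$, for all $u$ at once. Since $u\cdot y_{cb}=(\Phi_b^{\mathsf T}u)\cdot y_c$, induction shows that each list preserves the maximum over all contexts up to a factor $(1-1/(2d))^d\ge1/2$. It remains to try every kept context with every action in $B$. $\square$

### Proof of Lemma 3

Let $\Delta=8\kappa LM+\theta$. Since $M\le2\hat M$ and $\varepsilon<4L\hat M$,
$$\Delta\le\frac{16\hat M}{2000L^2}+\frac{\hat M}{100L^2}\le\frac{\hat M}{48L^2}.$$
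Hence $\Delta\le M$ and $L\Delta\le\gamma/4$. We show that $|\hat V-V_B|\le L\Delta$.

A direct error bound would lose a factor $H$ at every level of nesting. The following device makes the errors add. Let $f$ be an action of a local process at $s$, or a model from $s$. Write $f[U+\lambda]$ for its value when each continuation $s'$ is worth $U(c,s')+\lambda$. Say that $f$ *fits $U$ from below* at $(c,s)$ with *slack* $\lambda\ge0$ if
$$f[U-\lambda]\ge U(c,s)-\lambda,$$
and *from above* if $f[U+\lambda]\le U(c,s)+\lambda$. Two facts hold on either side.

**(A)** If the inequality holds with slack $\lambda$ up to an additive error $x\ge0$, it holds exactly with any slack at least $\lambda+Hx$. Indeed, $f$ has total weight at most $\beta$, so each extra unit of slack gains at least $1-\beta$.

**(B)** If all actions of a policy $\sigma$ of the local process fit with slack $\lambda$, so does every $m_s^\sigma$. This follows by iterating the monotone Bellman operator of $\sigma$ from $U\mp\lambda$.

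Give height 1 to a subroutine with no calls. Any other subroutine has height one more than its highest callee. Heights are at most $d$. Note also that $M\le2L$, since $|W|,|TW|\le L$. Whenever we charge a rounding error below, the exit vector has entries of size at most $L+2LM\le5L^2$, so the charge is at most $\theta$.

*Widths.* Let $h$ have height $j$. We claim that, in every context, all elements of $X_h$ fit $W$ on both sides with slack $(2j-1)HM$, and all elements of $C_h$ do so with slack $2jHM$.

A primitive action fits with slack 0 up to error $M$. By induction, an action formed from a call $b$ fits with slack $2(j-1)HM$ up to error $M$, because $|W(cb,\mathrm{in}_{h_b})-W(c,s)|\le M$. Now (A) and (B) give the claim for $X_h$. Rounding costs at most $\theta\le M$, so (A) gives it for $C_h$.

By monotonicity, $|m[W_c]-W(c,\mathrm{in}_h)|\le2LM$ for every $m\in X_h$. Consequently,
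$$\|v-W_c\|_\infty\le2LM\ \Longrightarrow\ X_h\text{ has width at most }8LM\text{ in direction }(1,v).\tag{3}$$

*Accuracy.* We prove by induction on the height $j$ that, in every context $c$ of $h$:

1. Every action of the local process fits $V_B$ from above, and at every state some action fits it from below, with slack $(j-1)H\Delta$.
2. Every element of $C_h$ fits $V_B$ from above, and some element fits it from below, with slack $jH\Delta$.

Statement 1 follows from the Bellman equation for $V_B$ and statement 2 for the callees in the contexts $cb$. For the lower fit, take an optimal action at $(c,s)$. If it is a call, pair it with the cached model supplied by statement 2.

For statement 2, put $\lambda=(j-1)H\Delta\le LM$. By (B), all elements of $X_h$ fit from above with slack $\lambda$, and one fits from below. By (1), $|V_B-W|\le LM$, so (3) applies to $v=(V_B)_c-\lambda$. Passing to the kernel and rounding thus lowers the best value at $v$ by at most $8\kappa LM+\theta=\Delta$. On the upper side, only the rounding error occurs. Fact (A) gives statement 2.

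Finally, descend the stack. Suppose that $\hat V_c$ is within $L\Delta$ of $(V_B)_c$, as it is at the root. Statement 1, (A), and (B) give a policy whose models fit $V_B$ from below with slack $L\Delta$. They also show that all policies' models fit it from above with that slack. By monotonicity in the exit values, $|\hat V(c,s)-V_B(c,s)|\le L\Delta$ for every $s$. The hypothesis then holds in each context $cb$. $\square$

### Proof of Lemma 4

Let $\hat g(c,a)$ be the tested quantity. By Lemma 3, it is within $\gamma/2$ of $\mathrm{gap}_B(c,a)\ge0$. A deleted action therefore has
$$\mathrm{gap}_B(c,a)>\frac\gamma2=\frac{\hat M}{24L}>\frac{\varepsilon}{96L^2}\ge\frac{\varepsilon}{100L^2}.$$
An action that survives its test has $|\hat g|\le\gamma$.

Put $D=\hat V-W$. For every action,
$$D(c,s)=\hat g(c,a)+R(c,a)+(T\hat V-TW)(c,a).\tag{4}$$
For a call, the last term is $D$ at the successor. For a primitive action, it is $\beta$ times an average of $D$ over successors. If $a_0$ survives, (4) shows that the walk starts at a state with $|D|\ge(\hat M-\gamma)/2\ge\hat M/3$.

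Afterwards, each surviving action has $|\hat g|+|R|\le\gamma+2\theta\le2\gamma$. Let $D_t$ be the value of $|D|$ after $t$ primitive steps of the walk. Each such step involves at most $d$ decisions, so (4) gives
$$D_t\le2d\gamma+\beta D_{t+1}\le(1-\beta)\frac{\hat M}6+\beta D_{t+1}.$$
As long as no action is deleted, then,
$$D_t-\hat M/6\ge\beta^{-t}\hat M/6.$$
In particular, the walk cannot reach a terminal state, where $D=0$. But (1) and Lemma 3 give $|D|\le LM+\gamma/4\le3L\hat M$ everywhere. Hence $t\le H\ln(18L)$, and an action is deleted within $O(L\log L)$ tests. $\square$

### Proof of Theorem 1

A deleted action has a positive gap, so it is never the last action at its state. Every round but the last deletes an action, so there are at most $N$ rounds.

Let $\pi^\circ$ be a local $\xi$-optimal policy, where $\xi=\varepsilon/(100L^2)$. While $B$ contains $\pi^\circ$, we have $V^{\pi^\circ}\le V_B\le V^*$, and therefore
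$$\mathrm{gap}_B(c,\pi^\circ(s))\le V^*(c,s)-V^{\pi^\circ}(c,s)\le\xi.$$
By Lemma 4, no action of $\pi^\circ$ is ever deleted. At termination $M\le\varepsilon/(2L)$, so (1) and Lemma 2 give
$$V^*-V^\pi\le\xi+(V_B-W)+(W-V^\pi)\le\xi+LM+2\theta L\le\varepsilon.$$

Each cache has $L^{O(k)}$ models. A round therefore solves $N^{O(1)}L^{O(k)}$ local processes, each with at most $NL^{O(k)}$ actions. Together with Lemmas 1 and 2, this gives the operation count.

For $\varepsilon>0$, each coordinate of a stored model has $O(\log(kL/\varepsilon))$ bits. Every $m_s^\sigma$ solves a linear system of order at most $N$ built from these coordinates and the input. It thus has length polynomial in $N+\log(1/\varepsilon)$, whichever query produced $\sigma$. Values of $W$ and $\hat V$ come from composing at most $d$ affine maps with such coefficients. The directions in Lemma 1 come from Gaussian elimination on points of $X-X$, followed by short rational combinations. All numbers therefore have polynomial length. $\square$

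### Proof of Theorem 2

We again delete one action with a positive gap in each round. As in Theorem 1, this never removes an action of an optimal local policy. Run Step 1 without rounding, so that $W=V^\pi$. If all residuals vanish, $\pi$ is optimal for $B$, and we stop.

Rank the strongly connected components of each subroutine in topological order, and order its calls arbitrarily. If $c=b_1\cdots b_j$ and $b_i$ belongs to state $s_i$, give $(c,s)$ the key
$$(\mathrm{rank}(s_1),b_1,\dots,\mathrm{rank}(s_j),b_j,\mathrm{rank}(s)).$$
Order keys lexicographically, with a prefix before its extensions. The joint states with one key form a *block*, consisting of one component in one context. Since no call is in a loop, every transition stays in its block, enters a later block, or terminates. Calls always enter a later block.

Consider the last block with a nonzero residual. The later blocks are closed under transitions and have zero residuals, so $V_B=W$ on them by (1). We can thus compute $V_B$ on this block by solving an explicit MDP with boundary values $W$. Some action there has a positive gap. Otherwise $\pi$ would be optimal from this block on, so $W=V_B$ on the block and all its residuals would be zero.

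It remains to find this block. Use the linear maps from Lemma 2. Processing callees first, compute the subspace $Y_h$ of vectors $y$ such that all residual functions of $h$ vanish at $y$ and $\Phi_by\in Y_{h_b}$ for every call $b$ in $h$. Then $y_c\in Y_h$ exactly when all residuals vanish in $c$ and its extensions. The test at the root tells us whether to stop.

Otherwise start at the root and scan the components of the current context $c$ from last to first. For each component, if some call $b$ in it has $y_{cb}\notin Y_{h_b}$, descend through the last such call. If there is none, check the block itself, and return it if it has a nonzero residual. This finds the required block in at most $d$ descents. $\square$

### Proof of Lemma 5

For a non-solution $x$, the vector $Gx-g$ is nonzero modulo $p$. The number of tests that $x$ passes is binomial with mean $J/p=3(n+3)$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-(n+3)}$. A union bound over $2^n$ assignments gives failure probability below $0.05$.

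Assume the tests are good, and let $\pi^*$ always submit $x^*$. Call a claim true if $x^*$ agrees with it. A submission takes two time steps and is paid on the second. Under $\pi^*$, the value of $\mathrm{start}_\alpha$ is thus $2/3$ for a true claim and $1/6$ for a false one.

Let $\mathrm{pass}(x)$ be the fraction of tests that $x$ passes. Let $\mathrm{dis}_j(x_j)$ be the fraction of $\tau$ with $\phi_{\tau j}(x_j)\ne\phi_{\tau j}(x_j^*)$. Submitting $x$ from $\mathrm{start}_\alpha$ and following $\pi^*$ afterwards is worth
$$F_\alpha(x)=\frac12\,\mathbf 1[x\text{ agrees with }\alpha]\,\mathrm{pass}(x)+\frac16-\frac1{8q}\sum_{j=1}^q\mathrm{dis}_j(x_j).$$

If $x_j\ne x_j^*$, then replacing block $j$ of $x^*$ by $x_j$ gives a non-solution, by uniqueness. That assignment passes test $\tau$ exactly when $\phi_{\tau j}(x_j)=\phi_{\tau j}(x_j^*)$. Hence $\mathrm{dis}_j(x_j)\ge1-\nu$.

A context of $f_{\alpha,i}$ is an arbitrary prefix $x_1,\dots,x_{i-1}$. In it, the Q-value of $x_i$ under $\pi^*$ is $F_\alpha(x_1,\dots,x_i,x^*_{i+1},\dots,x^*_q)$. If $x_i\ne x_i^*$, this assignment is a non-solution, so the first term of $F_\alpha$ is at most $\nu/2$. Since $\nu\le1/(16q)$, changing $x_i$ to $x_i^*$ gains at least
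$$\frac{1-\nu}{8q}-\frac\nu2\ge\frac{11}{128q}>\frac1{12q}.$$
No other state offers a choice. So $\pi^*$ is greedy for its own values at every joint state, and is optimal with the stated gaps.

A local policy submits one assignment for each claim. If none is $x^*$, each submission is paid with probability at most $\nu$, and the initial value is at most $2\nu/3\le1/24$. The optimal value is at least $1/6$, and $1/6-1/24>1/10$. $\square$

### Proof of Theorem 3

Given a formula with at most one solution, build the program and run the algorithm for its stated time bound. Check the assignment that the output policy submits for each claim, and accept if one solves the system. This never accepts an unsatisfiable formula. For a satisfiable formula and good tests, Lemma 5 shows that the program meets the theorem's hypotheses, since $12q\le6L$. We then accept with constant probability, which repetition can amplify.

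For part 1, take $q=n$. By (2), the procedure runs in polynomial time. Valiant and Vazirani (1986) showed that such a procedure for formulas with at most one solution implies $\mathrm{NP}=\mathrm{RP}$.

For part 2, we use two published results.

- If 3-SAT with at most one solution has randomized $O(2^{\zeta n_0})$-time algorithms for every $\zeta>0$, where $n_0$ is the number of variables, then so does 3-SAT (Calabro *et al.* 2008).
- For every $\zeta>0$, a 3-CNF can be rewritten in time $2^{\zeta n_0}n_0^{O(1)}$ as a disjunction of at most $2^{\zeta n_0}$ 3-CNFs on the same variables, each with $O_\zeta(n_0)$ clauses (Impagliazzo, Paturi, & Zane 2001).

Suppose the algorithm takes time $N^CL^{o(k)}$. Fix $\zeta$ and apply the second result to a formula with at most one solution. Each disjunct also has at most one solution, and gives a system with $n=O_\zeta(n_0)$ variables. Choose a constant $q$ so that $Cn/q\le\zeta n_0$. By (2), $L$ is constant and $k=\Theta(n_0)$. Each disjunct therefore takes time $2^{\zeta n_0+o(n_0)}$, and the total is $2^{2\zeta n_0+o(n_0)}$. As $\zeta$ is arbitrary, the first result refutes the randomized ETH. $\square$

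### Proof of Theorem 4

Take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $K\ge1$. Let $A$ be the largest of these numbers, including $K$, and let $\mu=1/(3nA^22^n)$. The subroutines $h_0,\dots,h_n$ have exits $\{0,1\}$, and the root is $h_n$.

The subroutine $h_0$ earns nothing and exits at 0. It chooses between doing so in one step (*fast*) and in two (*slow*). For $i\ge1$, $h_i$ chooses $y_i\in\{0,1\}$ by choosing one of two calls to $h_{i-1}$. After a return through exit $z$, it takes one primitive action, with reward
$$2^i\mu\left[\frac{1/2-K^2}{n}-a_iy_i\big(2(i-1)Az+a_i-2K\big)\right]\in[-1,1].$$
This action leads to exit 1 with probability $((i-1)z+a_iy_i/A)/i$, and to exit 0 otherwise.

Let $\psi_i=\sum_{j\le i}a_jy_j$. By induction, $h_i$ exits at 1 with probability $\psi_i/(iA)$. The expected value of the subtracted term in the bracket is thus
$$a_iy_i(2\psi_{i-1}+a_i-2K)=(\psi_i-K)^2-(\psi_{i-1}-K)^2.$$
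After *fast*, the reward of $h_i$ is discounted by $2^{-i}$. The sum telescopes to
$$\mu\left[\tfrac12-(\psi_n-K)^2\right].$$
After *slow*, the value is half of this.

All choices are made before any random transition, and each choice state is visited once. Some local policy is therefore optimal at the initial state. If the instance has a solution, the optimal value is $\mu/2$, whereas every non-solution has negative value. Taking $\varepsilon$ to be the largest power of $1/2$ below $\mu/2$ proves part 1.

For part 2, let a fair coin select each $y_i$, using a zero-reward primitive step before the call. The only remaining choice is in $h_0$, whose contexts are the vectors $y$. *Fast* is strictly better if $\psi_n=K$, and *slow* is strictly better otherwise. The context $y=0$ is of the second kind. The program is therefore stack-safe exactly when the instance has no solution. $\square$
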